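# Masked Entropy Controls KV Cache Compressibility in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two transformers can compute the same function while only one has a compressible key–value (KV) cache. Gelberg et al. proved this and proposed training with masked KV slots. We show that a model's outputs under masking control its compressibility. Fix a prefix and a finite set of suffixes of length at most $k$. Let the *masked entropy* $K$ be the number of bits needed to describe the outputs under an arbitrary reweighting of the prefix slots, to error $\varepsilon$ on every suffix. We prove that every head can be reduced to $O(kd(K+1))$ reweighted original slots, where $d$ is the value dimension. For any given distribution of suffixes, the end-to-end error has mean below $6\varepsilon$ and an exponential tail. The bound holds at every depth and logit scale, requires only continuous token-wise maps, and is tight up to a constant factor. A randomized algorithm attains the budget and the tail bound, down to any failure fraction $\delta$, with a number of forward passes linear in $1/\delta$ and logarithmic in the model's Lipschitz constant. Consequently, any $s$-bit compression scheme that handles all reweightings of a cache can be replaced by weighted eviction to $O(kd(s+1))$ slots per head. Handling only the dense cache is not enough.

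## 1 Introduction

A transformer answers questions about a long prefix by reading its KV cache, which grows linearly with the prefix. Two kinds of methods shorten this cache. The first keeps some of the original slots [1], possibly with a learned bias and a refitted value for each [2, 3]. The second optimizes entirely new keys and values against the model's outputs [4].

Gelberg et al. [5] showed that what these methods can achieve depends on the model's internal representation: almost every function has both a compressible and a non-compressible implementation. Their training procedure, KV-CAT, uses masks as an affordable substitute for running an optimization-based compressor during training. Their work leaves open when non-compressibility occurs. It also raises the question of why behavior under masks should bear on compressors that can write arbitrary vectors into the cache.

The strongest existing guarantees concern the output of one attention head [6–9]. That output is a ratio of two sums over the slots, so sampling and discrepancy arguments apply. In a deep model, evicting a slot changes the queries of later layers. Transferring a bound from heads to the final output costs a product of Lipschitz constants, and it requires preserving attention outputs that the model may never use.

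**This work.** We study the final output directly. A *mask* gives each prefix slot a nonnegative weight, and each mask induces a map from suffixes to outputs. The masked entropy is the logarithm of the covering number of this family of maps. Our main theorem converts bits of masked entropy into original KV slots. The exchange rate, $O(kd)$ slots per head for each bit, does not depend on the prefix length, depth, logit scale or smoothness.

This characterizes *hereditary* compressibility, in which all reweightings of the cache must be compressible.

**Contributions.** For transformers with continuous token-wise maps and suffixes of length at most $k$, we establish the following.

1. Masked entropy $K$ permits weighted eviction to $O(kd(K+1))$ slots per head, with an end-to-end error guarantee. This rate is optimal (Theorem 3.1, Proposition 3.5).
2. Weighted eviction competes with every hereditary compression scheme, and for Lipschitz models its hereditary budget also bounds the masked entropy (Corollaries 3.2 and 3.3).
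3. For bounded scalar outputs, a cache that resists weighted eviction must contain a large indexing problem (Corollary 3.4).
4. In exact arithmetic, a mask meeting the guarantee on all but a prescribed fraction of suffixes can be found from sampled suffixes, forward passes and linear algebra (Theorem 4.1).

## 2 Masked Forward Passes: Problem Formulation

**Transformers.** Let $\mathsf M$ be a causal softmax transformer with $L$ layers, $H$ heads per layer and values of dimension at most $d$. Queries, keys and values are arbitrary continuous functions of a token's hidden state, and may depend on its position. The next hidden state is an arbitrary continuous function of the current state and the head outputs. This covers the usual feedforward blocks, normalization layers and rotary embeddings.

The output is the final state of the last token, measured in any fixed norm. For logits with the norm $2\|\cdot\|_\infty$, the distance bounds the KL divergence between next-token distributions. Logarithms are base 2 unless written $\ln$.

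**Masks.** Fix a prefix $a$ of length $n$ and a finite nonempty set $B$ of suffixes, each of length between $1$ and $k$. Partition the $LH$ heads into $G$ groups of at most $g$ heads, and let $\gamma(h)$ be the group of head $h$. Heads in a group share a mask. Thus $g=1$ gives each head its own mask, while KV-CAT groups consecutive layers. Throughout,
$$t=gk(d+1).$$

For a keep rate $\rho\in[1/n,1]$, the set of masks is
$$W_\rho=\Big\{w\in[0,1/\rho]^{G\times n}:\ \sum_{i=1}^n w_{\gamma,i}=n\ \text{ for every group }\gamma\Big\}.$$
When $\rho n$ is an integer, the vertices of $W_\rho$ are the binary masks with keep rate $\rho$, scaled by $1/\rho$. We write $W=W_{1/n}$, for which the upper bound on the weights is redundant.

Let $(\mathbf k_{h,i},\mathbf v_{h,i})_{i\le n}$ be the dense cache of $a$ at head $h$. The masked model $\mathsf M_w$ processes a suffix as usual, except that head $h$ at suffix position $s$ returns
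$$
\frac{\sum_{i\le n} w_{\gamma(h),i}\,e^{\langle \mathbf q_{h,s},\mathbf k_{h,i}\rangle}\mathbf v_{h,i}+\sum_{u\le s}e^{\langle \mathbf q_{h,s},\mathbf k'_{h,u}\rangle}\mathbf v'_{h,u}}
{\sum_{i\le n} w_{\gamma(h),i}\,e^{\langle \mathbf q_{h,s},\mathbf k_{h,i}\rangle}+\sum_{u\le s}e^{\langle \mathbf q_{h,s},\mathbf k'_{h,u}\rangle}}. \tag{1}
$$
The suffix vectors $\mathbf q,\mathbf k',\mathbf v'$ are computed in this same masked pass, so errors propagate through every layer. As in [5, Section 2], the prefix cache comes from the dense model. In particular, $\mathsf M_{\mathbf 1}(b)=\mathsf M([a,b])$.

A slot of weight zero is evicted. A positive weight acts as a logit bias $\ln w_{\gamma,i}$, as in [2, 3]. Such biases can also be stored in ordinary keys, after appending a coordinate equal to $1$ to every query and $0$ to every key. This does not change the model's function.

**Definition 2.1 (Masked entropy).** $K_\varepsilon(W_\rho)$ is the logarithm of the least number of functions $\Phi_1,\dots,\Phi_N$ on $B$ such that every $w\in W_\rho$ has an index $c$ with
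$$\max_{b\in B}\|\mathsf M_w(b)-\Phi_c(b)\|\le\varepsilon .$$
We abbreviate $K_\varepsilon=K_\varepsilon(W)$. It is finite by continuity and compactness.

**Definition 2.2 (Hereditary compression).** An *$s$-bit scheme with error $\varepsilon$* encodes each $w\in W$ in $s$ bits, from which a decoder recovers $\mathsf M_w(b)$ to within $\varepsilon$ for every $b\in B$. The encoder and decoder may depend on $\mathsf M$ and $a$, and are computationally unrestricted. A *randomized* scheme uses shared randomness and succeeds with probability at least $2/3$ for each fixed $w$ and $b$.

The *hereditary eviction budget* $r_\varepsilon$ is the least $r$ such that every $w^0\in W$ has a mask $w\in W$ with at most $r$ nonzero weights per group and $\max_b\|\mathsf M_w(b)-\mathsf M_{w^0}(b)\|\le\varepsilon$.

The message of a scheme may be any finite-precision object, such as a synthetic cache, a quantized cache, an adapter or the state of a different model.

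## 3 Motivation and Main Results

By [5], the dense outputs of a model do not determine its compressibility. We therefore ask:

> *Do the masked outputs reveal how far a cache can be compressed, whatever happens inside the network?*

The following theorem gives an upper bound in terms of these outputs alone. Its proof is in Appendix A.3.

**Theorem 3.1.** *In the setting of Section 2, let $\nu$ be any distribution on $B$, and let $w^0\in W_\rho$, $\varepsilon>0$ and $K\ge K_\varepsilon(W_\rho)$. Write $\Delta_w(b)=\|\mathsf M_w(b)-\mathsf M_{w^0}(b)\|$. There is a mask $w\in W_\rho$ with the following properties.*

1. *(**Budget**) In each group, at most $1+7t(\lceil K\rceil+2)$ weights lie outside $\{0,1/\rho\}$. For $\rho=1/n$, this also bounds the number of nonzero weights.*
2. *(**Error**) The errors satisfy*
$$\sum_{j\ge0}2^j\,\nu\{b:\Delta_w(b)>3(j+1)\varepsilon\}<1. \tag{2}$$

*In particular, $\mathbb E_\nu\Delta_w<6\varepsilon$. If $\nu$ is uniform, then $\max_b\Delta_w(b)\le3\varepsilon(\lceil\log|B|\rceil+1)$.*

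Taking $w^0=\mathbf 1$, $\rho=1/n$ and $g=1$ compresses the dense cache to $O(kd(K+1))$ slots per head. For larger $\rho$, the theorem rounds any soft mask to one that is binary outside $O(t(K+1))$ slots per group. That version needs the entropy only at the given keep rate.

**Motivating example: in-context regression.** Suppose the prefix contains $n$ demonstration tokens and each suffix $b$ encodes a point $x_b$ of the unit ball in $\mathbb R^p$. Suppose also that under every mask the model behaves approximately like some linear predictor:
$$|\mathsf M_w(b)-\langle\theta_w,x_b\rangle|\le\varepsilon/2\quad\text{for all }b,\qquad \|\theta_w\|_2\le1 .$$
An $\varepsilon/2$-net of the ball gives $K_\varepsilon\le p\log(1+4/\varepsilon)$. For $\varepsilon\le1/2$, Theorem 3.1 then keeps $O(kdp\log(1/\varepsilon))$ slots per head, independently of $n$. We need not know how $\theta_w$ depends on $w$, and individual heads may perform sharp lookups whose outputs no small cache preserves.

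**Comparison with arbitrary compressors.** An $s$-bit scheme has at most $2^s$ messages, so it bounds the masked entropy.

**Corollary 3.2.** *If an $s$-bit scheme with error $\varepsilon$ exists, then for every $\nu$ some mask keeps $O(t(s+1))$ slots per group and has mean error below $6\varepsilon$ relative to the dense model. For a randomized scheme, the same holds with $O(t(s+1)\log(2|B|))$ slots and mean error below $12\varepsilon$.*

There is also a converse. Call the model *$\Lambda$-Lipschitz*, for $\Lambda>0$, if $\|\mathsf M_w(b)-\mathsf M_{w'}(b)\|\le\Lambda\|w-w'\|_1$ for all $w,w'\in W$ and $b\in B$.

**Corollary 3.3 (Characterization).** *Let $\eta=3\varepsilon(\lceil\log|B|\rceil+1)$. Then*
$$r_\eta\le1+7t(\lceil K_\varepsilon\rceil+2).$$
*If the model is $\Lambda$-Lipschitz, then also*
$$K_{2\varepsilon}\le G\,r_\varepsilon\log(n+Gn^3\Lambda/\varepsilon).$$

Suppose that $k,d,L,H,\log|B|$ and $\log(2+\Lambda/\varepsilon)$ are polylogarithmic in $n$. Then the masked entropy, the size of the best hereditary scheme and the hereditary eviction budget agree up to polylogarithmic factors in size and error. This regime allows logits of polylogarithmic magnitude $R$ (Appendix A.4), for which bounds proportional to $e^R$ can exceed $n$.

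**When compression fails.** Lower bounds for attention are commonly proved by embedding the indexing problem in the cache [6, 10]. For weighted eviction, this is essentially the only obstruction at any depth.

**Corollary 3.4.** *Suppose the outputs are scalars in $[0,1]$ and $0<\varepsilon<1$. Assume that, under some $\nu$, every mask with at most $r$ nonzero weights per group has mean error at least $6\varepsilon$ relative to the dense model. Then, for an absolute constant $c>0$, there are*
$$D\ge\frac{c\,r}{t\log^2(2|B|/\varepsilon)}-1$$
*suffixes $b_1,\dots,b_D$ and thresholds $\theta_1,\dots,\theta_D$ such that every $\sigma\in\{\pm1\}^D$ has a mask $w\in W$ with*
$$\sigma_i\big(\mathsf M_w(b_i)-\theta_i\big)\ge\varepsilon/4\quad\text{for all }i .$$

Such a cache is a memory of $D$ bits, which masks can write and suffixes can read.

**Optimality.** One construction shows that the budget is tight and that the hereditary hypothesis is needed.

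**Proposition 3.5.** *For all positive integers $m,k,d$ and $n\ge mkd$, there are a two-layer transformer with one head per layer and value dimension $d+1$, a prefix of length $n$, and $m$ suffixes of length $k$, such that for $g=1$:*

1. *$K_{1/12}\le3m$.*
2. *Every mask with mean error below $1/2$ under the uniform distribution keeps more than $mkd/2$ slots in the first layer.*
3. *The dense outputs are all zero, and one synthetic KV pair per layer reproduces them exactly.*

*Proof sketch.* Each suffix inspects its own block of $kd$ slots, $d$ per token, and outputs $1$ if any is missing. The outputs carry only $O(m)$ bits, but every inspected slot matters. A spare value coordinate, which only a synthetic pair can set, disables the inspection. See Appendix A.5. ∎

Items 1 and 2 match Theorem 3.1 at $\varepsilon=1/12$. For $n=mkd$, items 2 and 3 show that compressibility of the dense cache alone cannot bound the eviction budget.

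**Implications for training.** For hereditary compression, aiming at weighted eviction loses only the factors above relative to aiming at the best compressor. Moreover, if retraining changes every masked output by at most $\varepsilon$, the original model's $K_{2\varepsilon}$ is at most the retrained model's $K_\varepsilon$. Gains beyond those factors therefore require changing the masked outputs.

## 4 Compressing by Freezing Suffixes

For one suffix, the cache affects the computation only through the prefix sums in (1). Preserving them takes $t$ linear equations per group and preserves the output exactly. We call this *freezing* the suffix.

A direct approach samples $O((K+1)/\delta)$ suffixes and freezes all of them at the dense mask. Occam's razor [11] then gives error $2\varepsilon$ outside a $\delta$ fraction of suffixes. However, the budget is $O(t(K+1)/\delta)$, and covering every suffix requires $\delta<1/|B|$.

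> *Can we control arbitrarily many suffixes while freezing only $O(K+1)$ of them?*

**Graded tests.** Set $\lambda=\lceil K\rceil+2$. For each level $j=0,\dots,J$, draw $2^j\lambda$ independent suffixes from $\nu$. Each draw is a separate *test*. For a test $b$ at level $j$:

- A mask $w$ **passes** if $\Delta_w(b)\le(3j+1)\varepsilon$.
- The test is **tight** at $w$ if $\Delta_w(b)>3j\varepsilon$.

A mask with many tight tests at level $j+1$ should fail a test at level $j$, whose tolerance is smaller and whose sample is half as large. Low masked entropy makes this reasoning valid for all masks at once.

**Algorithm.** Start with $w=w^0$ and the polytope $P=W_\rho$, and repeat the following steps.

1. Compute a vertex $v$ of $P$. If $v$ passes all tests, return it.
2. Otherwise bisect the segment from $w$ to $v$, keeping an endpoint $w^-$ that passes all tests and an endpoint $w^+$ that fails some test. Stop when a test failed by $w^+$ is tight at $w^-$.
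3. Set $w=w^-$. Add to $P$ the equations that freeze that test at $w$.

A suffix is thus frozen at the mask where it becomes tight, which is generally far from the dense mask. It stays tight from then on, so the number of rounds is bounded by the number of tests that can be tight simultaneously.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, fix an integer $J\ge0$. With probability at least $1-e^{-2}$, the algorithm stops within $7\lambda+1$ rounds. Its output satisfies the budget bound of Theorem 3.1 and inequality (2) with the sum restricted to $j\le J$.*

*If the model is $\Lambda$-Lipschitz, such a run uses*
$$O\big(2^J\lambda^2\log(2+Gn\Lambda/\varepsilon)\big)$$
*masked forward passes. Its linear algebra takes $\mathrm{poly}(G,n,t,\lambda)$ exact arithmetic operations.*

Taking $J=\lceil\log(1/\delta)\rceil$ controls all but a $\delta$ fraction of suffixes. Both $\delta$ and $\Lambda$ affect the running time, but neither affects the budget. The algorithm needs the number $K$, but no access to a cover or to a competing scheme.

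## 5 Related Work

**Training for compressibility.** Gelberg et al. [5] introduced the distinction between a function and the compressibility of its implementations. Their histogram example also shows why we allow weights: without them, shortening the cache can cause an unavoidable normalization error.

**Guarantees for one head.** Kochetkova et al. [7] compress attention using discrepancy theory. Liberty, Andoni and Kleiner [6] obtain nearly optimal coresets of size $O(\sqrt d\,e^{R+o(R)}/\varepsilon)$ for unit keys and values and queries of norm at most $R$. Chen et al. [8] determine the exponent under bounded key–query similarity. Haverbeck et al. [9] characterize the minimax mean squared error through the spectrum of a response covariance. Other work shows that attention error and task behavior can diverge [12, 13]. To our knowledge, no earlier result compares eviction with arbitrary hereditary schemes at the output of a deep transformer, with a budget independent of its smoothness.

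**Sketches and subsets.** For sums, the connection between few possible behaviors and small subsets goes back to the pigeonhole proof of partial coloring [14]. Sampling is nearly optimal among itemset frequency sketches [15], and non-redundancy characterizes code sparsification up to logarithmic factors [16]. These arguments use linearity in the weights, which the output of a deep transformer lacks. Discrepancy has also been studied for particular non-additive classes, such as coverage functions [17].

**Sources of the technique.** Matching both attention mass and output is the principle of Attention Matching [2]. The vertex step is the argument of Carathéodory and of Beck and Fiala [18]. Freezing constraints as they become tight follows Lovett and Meka [19]. Our graded tests combine the Occam union bound [11] with the idea behind exponential shifts in graph decomposition [20]. The new step is to bound the number of simultaneously tight nonlinear constraints by the entropy of the outputs.

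## 6 Conclusion

A transformer whose masked outputs have a short description also has a small weighted subcache, at a cost of $O(kd)$ slots per head for each bit. For Lipschitz models the converse holds for hereditary compression, up to the factors in Corollary 3.3. Thus, although dense outputs do not determine compressibility, masked outputs determine its hereditary form to that accuracy. It remains open whether the factor $\log|B|$ in the worst-case error is necessary.

## A Theory

### A.1 Freezing a Suffix

**Lemma A.1.** *For each $b\in B$, the map $w\mapsto\mathsf M_w(b)$ is continuous on $W$. For each $w\in W$, there is an affine subspace $A(w,b)$ containing $w$ such that:*

1. *It is defined by at most $t$ equations per group, each involving only that group's weights.*
2. *$\mathsf M_{w'}(b)=\mathsf M_w(b)$ for all $w'\in A(w,b)\cap W$.*

*Proof.* Every denominator in (1) is positive, because a suffix token attends to itself. The masked pass is therefore a composition of continuous maps.

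Run the pass with mask $w$ and record its queries $\mathbf q_{h,s}$. Treating these as constants, define $A(w,b)$ by the equations
$$\sum_{i=1}^n\big(w'_{\gamma(h),i}-w_{\gamma(h),i}\big)\,e^{\langle\mathbf q_{h,s},\mathbf k_{h,i}\rangle}\,(1,\mathbf v_{h,i})=0 \tag{3}$$
for every head $h$ and suffix position $s$. This gives at most $gk(d+1)=t$ scalar equations per group.

Let $w'\in A(w,b)\cap W$. We show by induction on the layer that the passes under $w$ and $w'$ have the same suffix hidden states. Their embeddings agree. If the states entering a layer agree, so do that layer's suffix queries, keys and values. In particular, the queries under $w'$ are the recorded ones. The suffix sums in (1) then agree, and the prefix sums agree by (3). Hence the head outputs and the next hidden states agree. ∎

### A.2 Few Tests Can Be Tight

**Lemma A.2.** *Draw the tests of Section 4. With probability at least $1-e^{-2}$, every $w\in W_\rho$ that passes all tests has at most $7\lambda$ tight tests and satisfies*
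$$\sum_{j=0}^J2^j\,\nu\{\Delta_w>3(j+1)\varepsilon\}<1. \tag{4}$$

*Proof.* Fix a cover $\Phi_1,\dots,\Phi_N$ as in Definition 2.1, with $N\le2^K$, and put $\varphi_c(b)=\|\Phi_c(b)-\mathsf M_{w^0}(b)\|$. By the triangle inequality, each $w\in W_\rho$ has an index $c$ with
$$|\Delta_w(b)-\varphi_c(b)|\le\varepsilon\quad\text{for all }b\in B. \tag{5}$$

For each $c$, define the deterministic quantities
$$p_{c,j}=\nu\{\varphi_c>(3j+2)\varepsilon\},\qquad \mu_c=\lambda\sum_{j=0}^J2^jp_{c,j}.$$
Say that $c$ *survives* if every test $b$, at its level $j$, has $\varphi_c(b)\le(3j+2)\varepsilon$. Let $Y_c$ count the tests $b$ at levels $j\ge1$ with $\varphi_c(b)>(3j-1)\varepsilon$. Since the draws are independent and $3j-1=3(j-1)+2$,
$$\Pr[c\text{ survives}]=\prod_{j=0}^J(1-p_{c,j})^{2^j\lambda}\le e^{-\mu_c},
\qquad
\mathbb EY_c=\lambda\sum_{j=1}^J2^jp_{c,j-1}\le2\mu_c .$$

Call $c$ *bad* if it survives and either $\mu_c\ge\lambda$ or $Y_c>6\lambda$. If $\mu_c\ge\lambda$, then $c$ is bad with probability at most $e^{-\lambda}$. If $\mu_c<\lambda$, we use that $Y_c$ is a sum of independent indicators:
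$$\Pr[Y_c>6\lambda]\le e^{-6\lambda}\,\mathbb Ee^{Y_c}\le\exp\big(2(e-1)\lambda-6\lambda\big)\le e^{-\lambda}.$$
So a bad index exists with probability at most $2^Ke^{-\lambda}\le e^{-2}$.

Suppose no index is bad. Let $w$ pass all tests, and choose $c$ as in (5). Every level-$j$ test has $\varphi_c(b)\le\Delta_w(b)+\varepsilon\le(3j+2)\varepsilon$, so $c$ survives. Therefore $\mu_c<\lambda$ and $Y_c\le6\lambda$.

A test at level $j\ge1$ that is tight at $w$ has $\varphi_c(b)>(3j-1)\varepsilon$, so it is counted by $Y_c$. Level $0$ has only $\lambda$ tests. Hence at most $7\lambda$ tests are tight.

Finally, $\Delta_w(b)>3(j+1)\varepsilon$ implies $\varphi_c(b)>(3j+2)\varepsilon$. The left side of (4) is thus at most $\mu_c/\lambda<1$. ∎

### A.3 Proofs of the Main Theorems

*Proof of Theorem 4.1.* Assume the event of Lemma A.2. We claim that after $f$ completed rounds the following hold.

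- **(a)** The current mask $w$ lies in $P$ and passes all tests.
- **(b)** There are $f$ distinct frozen tests. Each has constant error on $P$, and is both passed and tight throughout $P$.
- **(c)** $P$ is a product over groups. Each factor is the box $[0,1/\rho]^n$ intersected with at most $1+tf$ linear equations.

These hold initially because $\Delta_{w^0}=0$. Suppose they hold at the start of a round in which $v$ fails a test. By convexity, the segment from $w$ to $v$ lies in $P$.

The finitely many test errors are uniformly continuous on this segment. After enough bisections, each differs by at most $\varepsilon$ between $w^-$ and $w^+$. A level-$j$ test $b$ failed by $w^+$ then satisfies
$$\Delta_{w^-}(b)\ge\Delta_{w^+}(b)-\varepsilon>3j\varepsilon,$$
so the bisection stops.

The selected test is not already frozen, since $w^+\in P$ passes every frozen test by (b). The algorithm replaces $P$ by $P\cap A(w^-,b)$, which contains $w^-$. By Lemma A.1, the selected test has error $\Delta_{w^-}(b)$ throughout the new polytope, so it is passed and tight there. Earlier frozen tests are unaffected because $P$ only shrinks. This proves (a)–(c) for $f+1$.

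By (a), (b) and Lemma A.2, we always have $f\le7\lambda$. The algorithm therefore returns a vertex $v$ within $7\lambda+1$ rounds. Since $v$ passes all tests, it satisfies (4).

*Budget.* Suppose some group has more than $1+tf$ coordinates of $v$ strictly between $0$ and $1/\rho$. By (c), a nonzero vector $u$ supported on these coordinates solves the group's homogeneous equations. Then $v\pm\alpha u\in P$ for small $\alpha>0$, which is impossible at a vertex. So each group has at most $1+7t\lambda$ such coordinates. When $\rho=1/n$, a weight equal to $1/\rho=n$ is the only nonzero weight of its group. The same bound therefore holds for the support.

*Running time.* A vertex can be computed from $w\in P$ by repeatedly finding such a vector $u$, whenever one exists, and moving along it until another coordinate reaches $0$ or $1/\rho$. This takes at most $Gn$ moves, each found by Gaussian elimination.

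There are fewer than $2^{J+1}\lambda$ tests. Since $\|v-w\|_1\le2Gn$, a $\Lambda$-Lipschitz model needs at most $\lceil\log(1+2Gn\Lambda/\varepsilon)\rceil$ bisections per round. Each evaluates every test once. Multiplying by the number of rounds gives the stated count. ∎

*Proof of Theorem 3.1.* Choose $J$ so that $2^{-J}$ is at most the smallest positive probability under $\nu$. Theorem 4.1 produces, with positive probability, a mask $w$ satisfying the budget bound and (4).

By (4), the event $\{\Delta_w>3(J+1)\varepsilon\}$ has probability below $2^{-J}$, and hence probability zero. All later terms of (2) also vanish, which proves (2). For uniform $\nu$ we may take $J=\lceil\log|B|\rceil$, which gives the worst-case bound.

For the mean, use the pointwise inequality
$$\Delta_w\le3\varepsilon\Big(1+\sum_{j\ge0}\mathbf 1\{\Delta_w>3(j+1)\varepsilon\}\Big).$$
By (2), the sum has expectation below $1$. ∎

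**Note.** The worst-case bound needs a cover only of those masks that are already nearly accurate. Take uniform $\nu$ and $J=\lceil\log|B|\rceil$, and let $K$ bound the entropy of the masks with $\max_b\Delta_w(b)\le(3J+4)\varepsilon$. Add every suffix as an extra test at level $J+1$. Any mask passing all tests now lies in the covered set, so the proof of Lemma A.2 applies to it. By (4), no extra test is tight at such a mask. The rest of the proof is unchanged.

### A.4 Proofs of the Corollaries

*Proof of Corollary 3.2.* The decoded functions of a deterministic scheme form a cover, so $K_\varepsilon\le s$. Apply Theorem 3.1 with $w^0=\mathbf 1$ and $\rho=1/n$.

For a randomized scheme, run $m=\lceil18\ln(2|B|)\rceil$ independent copies. Call a mask *good* if, for every $b$, strictly more than half of the copies are accurate. By Hoeffding's inequality, each mask is good with probability at least $1-|B|e^{-m/18}\ge1/2$.

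Let $S\subseteq W$ be a maximal set whose output functions are pairwise more than $2\varepsilon$ apart in the maximum norm over $B$. It is finite by compactness. For some choice of the shared randomness, at least half of $S$ is good.

Two good masks have a common accurate copy for each $b$. If all their messages agree, their outputs are therefore within $2\varepsilon$ on every suffix. So distinct good members of $S$ have distinct messages, and $|S|\le2^{ms+1}$. By maximality, $S$ gives a $2\varepsilon$-cover. Apply Theorem 3.1 with $K_{2\varepsilon}\le ms+1$. ∎

*Proof of Corollary 3.3.* The first inequality is Theorem 3.1 with uniform $\nu$, applied to each $w^0\in W$.

For the second, put $r=r_\varepsilon\le n$ and $\alpha=\varepsilon/(\Lambda Gr)$. Describe a mask with at most $r$ nonzero weights per group as follows. In each group, list $r$ positions containing its support, together with $\lfloor w_{\gamma,i}/\alpha\rfloor$ for each listed position. The number of descriptions is at most
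$$\big(n(1+n/\alpha)\big)^{Gr}\le(n+Gn^3\Lambda/\varepsilon)^{Gr}.$$
Masks with the same description are within $Gr\alpha=\varepsilon/\Lambda$ in $\ell_1$, so their outputs are within $\varepsilon$. Every mask has outputs within $\varepsilon$ of some sparse mask. One representative for each description that occurs therefore gives a $2\varepsilon$-cover. ∎

**Note.** Suppose all logits in all masked passes have magnitude at most $R$. Let $C\ge2$ bound $H$, the norms of queries, keys and values, and the Lipschitz constants of the token-wise maps. The derivative of (1) in one weight has norm at most $2Ce^{2R}$. Each layer amplifies hidden-state perturbations by at most $C^{O(1)}$, since softmax with any fixed biases is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. We may thus take $\log\Lambda=O(R+L\log C)$.

*Proof of Corollary 3.4.* Let $D$ be the largest number of suffixes with the stated sign property. This is the fat-shattering dimension of $\{\mathsf M_w:w\in W\}$ at scale $\varepsilon/4$.

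We use the covering theorem of Alon et al. [21]; see also [22, Theorem 12.8]. If a class of $[0,1]$-valued functions on $m$ points has fat-shattering dimension $D$ at scale $\varepsilon/4$, then the logarithm of its $\varepsilon$-covering number in the maximum norm is $O((D+1)\log^2(2m/\varepsilon))$.

By the hypothesis and Theorem 3.1,
$$r<1+7t(\lceil K_\varepsilon\rceil+2)=O\big(t(D+1)\log^2(2|B|/\varepsilon)\big).$$
Rearranging proves the claim. ∎

### A.5 A Matching Lower Bound

*Proof of Proposition 3.5.* Use the alphabet $[m]$, any prefix of length $n$, and the suffixes $b^c=(c,\dots,c)$ of length $k$. Label $mkd$ prefix positions by triples $(c,s,j)\in[m]\times[k]\times[d]$. The remaining positions are padding.

Choose distinct unit vectors $u_0$ and $u_{c,s}$ in $\mathbb R^2$. Put $\xi=1/(2(d+2)(n+k))$. Choose $\beta>0$ so that $e^{\beta(\langle u,u'\rangle-1)}\le\xi$ for any two distinct chosen vectors.

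*First layer.* The embedding, a function of token and position, supplies the following vectors. Values lie in $\mathbb R^{d+1}$.

| Position | Query | Key | Value |
|---|---|---|---|
| prefix position $(c,s,j)$ | $0$ | $u_{c,s}$ | $\mathbf e_j$ |
| padding | $0$ | $u_0$ | $0$ |
| token $s$ of $b^c$ | $\beta u_{c,s}$ | $u_{c,s}$ | $0$ |

It also supplies a flag $\pi$, equal to $1$ in the prefix and $0$ in the suffix. From the attention output $o$, the feedforward network computes
$$z=\operatorname{clip}\Big(2-2(d+2)\min_{j\le d}o_j-o_{d+1}-2\pi\Big),$$
where $\operatorname{clip}$ truncates to $[0,1]$. A ReLU network computes this exactly. All coordinates of $o$ are nonnegative, so $z=0$ in the prefix.

*Second layer.* Queries are zero and the value is $z$. The model multiplies the attention output by $n+k$ and clips it. Since the mask sums to $n$,
$$\mathsf M_w(b^c)=\operatorname{clip}\Big(\sum_{s=1}^kz_s\Big).$$

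*Item 1.* The output vectors lie in $[0,1]^m$, which is covered by $6^m$ cubes of radius $1/12$. Hence $K_{1/12}\le m\log6\le3m$.

*Item 2.* Consider token $s$ of $b^c$ in the first layer, and divide all exponentiated logits by $e^\beta$. Its own slot and the $d$ slots $(c,s,\cdot)$ then have score $1$. Every other slot has score at most $\xi$. Under every mask, $o_{d+1}=0$.

Under the dense mask, the denominator is at most $d+1+(n+k)\xi\le d+2$. Thus $o_j\ge1/(d+2)$ for all $j\le d$, so $z_s=0$. All dense outputs are zero.

If slot $(c,s,j)$ has weight zero, the numerator of $o_j$ is at most $n\xi$ and the denominator is at least $1$. Then $o_j\le1/(2(d+2))$, so $z_s=1$ and $\mathsf M_w(b^c)=1$. A mask with mean error below $1/2$ must therefore keep all $kd$ slots of more than $m/2$ blocks.

*Item 3.* We use a spare value coordinate, as in [5, Proposition 3.3]. Replace the first-layer cache by one pair with key $0$ and value $2(1+ke^\beta)\mathbf e_{d+1}$. Every suffix token gives this pair attention weight at least $1/(1+ke^\beta)$. Hence $o_{d+1}\ge2$ and $z_s=0$. Replace the second-layer cache by one zero pair. Every output is then zero, as in the dense model. ∎

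## B Limitations

Theorem 3.1 is informative when $t(K+1)$ is much smaller than $n$, so it concerns suffixes that are short relative to the prefix. Proposition 3.5 shows that this dependence is unavoidable in general. We do not estimate the masked entropy of trained language models or prove that gradient descent reduces it.

Our masks act on a cache produced by a dense prefill, whereas KV-CAT also masks attention within the prefix during training. The algorithm chooses the masks of all layers jointly, unlike the layer-wise policies defined in [5]. It assumes exact arithmetic, and its worst-case guarantee requires a number of tests proportional to $|B|$, which can be exponential in $k$. Finally, continuity excludes hard top-$k$ routing inside the model.
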